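# Optimal Menu Size for Contextual Search with Binary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Wang learn a linear valuation from binary feedback with $\tilde O(d^3/\varepsilon^2)$ queries among $\tilde O(d^3/\varepsilon^3)$ arriving contexts. Nearly all of their queries are made at just two values. We ask how many distinct query values, such as doses or prices, are needed in their model. We show that $\Theta(d^2/\varepsilon^2)$ queries are necessary and sufficient. Given that many queries, $m$ contexts and a failure probability $\delta\in[e^{-d},1/d]$, the least number of distinct values is

$$\log^+_{1/q}\frac{1}{\varepsilon+\sqrt{(\ln m)/d}}\;+\;\Theta\!\left(\frac{\ln(1/\delta)}{m\sqrt d\,\varepsilon^3}\right)\;\pm\;O(1).$$

Here $q=\frac12(1-c_\xi/C_\xi)$ is determined by the bounds on the noise density. As values are added, the number of contexts required first falls doubly exponentially, then falls harmonically, and finally reaches the order of the number of queries. An efficient algorithm attains the whole tradeoff.

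## 1. Introduction

Contextual search is the problem of learning a valuation from comparisons. Item $i$ arrives with a visible context $x_i\in\mathbb R^d$ and a hidden value $u_i=v(x_i)+\xi_i$, where $v$ is affine and the noise law is unknown. A query at $b$ reveals only whether $u_i<b$. Chen, Liu and Wang (2021) introduced a PAC version in which items may be skipped. They measured two costs: the number $n$ of queries and the number $m$ of contexts.

Their algorithm is frugal in a third way, which they do not measure. It tries $O(\log d)$ query values in a trisection search, then keeps two of them and waits for contexts that suit those two. We call the set of values an algorithm ever uses its *menu*, and we study its size $K$. Two applications show why this cost matters.

**Dosage experiments.** Each dose strength may have to be manufactured and approved separately. A laboratory can prepare more strengths, or it can screen more volunteers for the strengths it has.

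**Price experiments.** A seller may be able to choose who receives an offer, but be allowed only a few price points.

Two features make the question delicate.

1. The menu is adaptive. A new value may be introduced at any time, even after the current context has been seen.
2. In high dimension, $v(x)$ concentrates in a window of width about $1/\sqrt d$. One value therefore probes only a small part of the noise distribution, although a longer stream lets it reach further.

Our algorithm has three stages.

1. It learns the linear part of $v$, including its scale, with $O(1)$ values, by comparing matched pairs of contexts.
2. It locates the intercept coarsely, spending one value per step until rare contexts can cover the remaining uncertainty.
3. It refines the intercept with a grid of values, whose size is set by the length of the stream.

We prove that the costs of the last two stages are unavoidable and that they add (Theorem 1). For example, if $K\ge C\log d$, the optimal number of contexts is

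$$\Theta\!\left(\frac{d^2}{\varepsilon^2}+\frac{\ln(1/\delta)}{K\sqrt d\,\varepsilon^3}\right).\tag{1}$$

For small $\varepsilon$ and $\delta$, smaller menus also force $m\ge\exp(c\,dq^{2K})$.

### 1.1 Related work

The closest work is Chen, Liu and Wang (2021), whose model and assumptions we adopt. With a menu of the same order as theirs, we reduce the number of queries from $\tilde O(d^3/\varepsilon^2)$ to the optimal $O(d^2/\varepsilon^2)$. We also reduce the coefficient of $\varepsilon^{-3}$ in the number of contexts from $\tilde O(d^3)$ to $O(d^{-1/2}\ln(1/\delta))$, and we avoid minimizing the 0/1 loss.

Work on contextual search and pricing usually bounds regret with unrestricted query values (Lobel et al. 2018, Liu et al. 2021, Xu and Wang 2026). With unrestricted values, a rate of $\varepsilon^{-2}$ without skipping is familiar from stochastic approximation (Robbins and Monro 1951). Without contexts, Cheung et al. (2017) limit the number of price changes, and Tang et al. (2012) study threshold observations on a fixed grid. To our knowledge, the tradeoff between menu size and stream length has not been studied.

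Unbalanced labels are a known obstacle to active learning (Dasgupta 2005, Diakonikolas et al. 2024). The logarithmic term in our result measures how many values it takes to remove that obstacle. The gap between $\varepsilon^{-3}$ and $\varepsilon^{-2}$ for a one-dimensional threshold is classical (Castro and Nowak 2008), and our lower bound ends with the usual local perturbation. Duan et al. (2024) obtain near-optimal label complexity by sampling near a linear threshold, in a model where the threshold variable is observed rather than chosen.

Two ingredients come from other areas. The factor $q$ is the optimal deterministic contraction per evaluation when finding a root of a function with bounded difference quotients (Gal and Miranker 1977; see also Chernous'ko 1968). Our first stage draws on pairwise methods for index models (Han 1987, Ahn et al. 2018) and on gradient iterations with an unknown link (Kalai and Sastry 2009, Khan et al. 2021).

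### 1.2 Paper organization and notations

Sec. 2 gives the model, Sec. 3 the algorithm and main results, and Sec. 4 the proofs. Sec. 5 concludes, and the appendix collects standard lemmas.

The letters $c,C$ and the notation $O(\cdot),\Theta(\cdot)$ involve positive constants that depend only on the parameters $B,c_x,C_x,c_\xi,C_\xi$ below. Throughout, $d\ge d_0$ and $\varepsilon\le\varepsilon_0$ for two such constants, and $e^{-d}\le\delta\le1/20$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $P_U$ for the uniform law on the unit ball, and $\log^+=\max\{\log,0\}$.

## 2. Problem Formulation and Assumptions

The contexts $x_i\sim P_X$ and noises $\xi_i\sim P_\xi$ are mutually independent, and $v(x)=\langle x,w^*\rangle-\mu^*$. After seeing $x_i$, the algorithm either skips it or chooses $b_i$ and observes $y_i=\mathbf 1\{v(x_i)+\xi_i<b_i\}$. The instance is unknown, but it satisfies the following conditions with known constants.

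- **(A1)** $\|w^*\|\le B$ and $|\mu^*|\le B$.
- **(A2)** $P_X$ has a density with respect to $P_U$ that takes values in $[c_x,C_x]$.
- **(A3)** $P_\xi$ has median zero. Its density is at most $C_\xi/\|w^*\|$ everywhere and at least $c_\xi/\|w^*\|$ on $[-2,2]$.

These conditions force $c_x\le1\le C_x$, $c_\xi\le C_\xi$ and $4c_\xi\le\|w^*\|\le B$. We exclude the degenerate cases by assuming $c_\xi<C_\xi$ and $4c_\xi<B$.

An algorithm, possibly randomized, is *accurate* if on every instance its output satisfies $\sup_{\|x\|\le1}|\hat v(x)-v(x)|\le\varepsilon$ with probability at least $1-\delta$. Let $K^*(n,m)$ be the least $K$ for which some accurate algorithm always uses at most $n$ queries, $m$ contexts and $K$ distinct query values.

Put

$$\alpha=\|w^*\|,\quad z=-\mu^*,\quad \kappa=\frac{C_\xi}{c_\xi},\quad q=\frac{\kappa-1}{2\kappa},\quad \lambda=\frac{c_\xi}{B},\quad \Lambda=\frac\kappa4.$$

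If $H$ is the distribution function of $z+\xi$, then

$$\Pr[y=1\mid x,b]=H(b-\langle x,w^*\rangle),\qquad H(z)=\tfrac12.$$

The function $H$ is $\Lambda$-Lipschitz and has slope at least $\lambda$ on $[z-2,z+2]$. Our bounds involve the two quantities

$$S=\log^+_{1/q}\frac1{\varepsilon+\sqrt{(\ln m)/d}},\qquad T=\frac{\ln(1/\delta)}{m\sqrt d\,\varepsilon^3}.$$

## 3. Matched-Pair Learning with Intercept Search

We learn the linear part first. Once it is known, a query at $b$ evaluates $H$ near the known point $b-\langle x,\hat w\rangle$. That point can be moved either by changing $b$ or by waiting for a different $x$.

**Algorithm 1 (meta-algorithm).** Put $A=(B(2\Lambda+1)+1)/c_\xi>1$ and $\varepsilon_w=\varepsilon/(9A)$.

1. Obtain $(b_0,\hat w)$ from Algorithm 2.
2. Obtain $\hat z$ from Algorithm 3.
3. Output $\hat v(\cdot)=\langle\cdot,\hat w\rangle+\hat z$.

If the contexts run out or a step is undefined, the algorithm stops with an arbitrary output.

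### 3.1 Matched pairs for the linear coefficients

Let $\theta$ be the current estimate of $w^*$. We pair queries with nearly equal $b-\langle x,\theta\rangle$. If $\theta$ were correct, the two answers would have nearly the same mean, whatever $H$ is. Their difference therefore measures the error in $\theta$. Neither query has to be near the decision boundary, so a constant fraction of the stream is usable.

The constants $0<\gamma_1\le\gamma_2$ and the integer constants $C_1,C_2$ below are fixed in Sec. 4.1.

**Algorithm 2 (matched pairs).**

1. Cover $[-B,B]$ by a grid of spacing $\lambda/(8\Lambda)$. Query each grid point on $\lceil C\ln(1/\delta)\rceil$ contexts. Let $b_0$ be the point whose mean feedback is closest to $1/2$.
2. Set $\theta_0=0$, $\gamma=\gamma_1/\gamma_2$ and $r_j=B(1-\gamma/2)^j$. Let $j_0$ and $j_1$ be the first indices with $r_j\le2c_\xi$ and $r_j\le\varepsilon_w$, respectively.
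3. For $j=0,\dots,j_1-1$:
   - Set $\delta_j=2^{j-j_1}\delta/10$, $M=\lceil C_1/r_j\rceil$, $\eta=1/(M\sqrt d)$ and $n_j=\lceil Md(d+\ln(1/\delta_j))\rceil$.
   - Choose a unit vector $e$ with $\theta_j=\|\theta_j\|e$. Set $\Delta=\|\theta_{\min\{j,j_0\}}\|/\sqrt d$. Set $\tau=1/\sqrt d$ if $j\le j_0$, and $\tau=\Delta/\|\theta_j\|$ otherwise.
   - For $1\le i\le M$, define the slabs $G_i=\{x\in\mathbb R^d:(i-1)\eta\le\langle x,e\rangle<i\eta\}$ and $G_i'=G_i+\tau e$.
   - Among $C_2Mn_j$ contexts, query the first $n_j$ in each $G_i$ at $b_0$. Among $C_2Mn_j$ further contexts, query the first $n_j$ in each $G_i'$ at $b_0+\Delta$.
   - Pair the observations $(x,y)$ from $G_i$ with the observations $(x',y')$ from $G_i'$ in order of arrival. Let $\hat g$ be the average of $(y'-y)(x'-x)$ over all pairs.
   - Let $\theta_{j+1}$ be the projection of $\theta_j-(d/\gamma_2)\hat g$ onto the ball of radius $B$.
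4. Return $b_0$ and $\hat w=\theta_{j_1}$.

**Lemma 1.** *Algorithm 2 uses $O(1)$ values and $O(d^2/\varepsilon^2)$ contexts. With probability at least $1-\delta/3$, it returns $b_0,\hat w$ with $|b_0-z|\le1/2$, $\|\hat w\|\le B$ and $\|\hat w-w^*\|\le\varepsilon_w$.*

### 3.2 Intercept search with a small menu

Define $Y(t)=(\alpha/c_\xi)(H(t)-1/2)$. By (A3), if $|t-z|\le2$ then $Y(t)=\varsigma(t-z)$ for some $\varsigma\in[1,\kappa]$. Thus the size of $Y(t)$, as well as its sign, restricts $z$. The following routine uses this to shorten an interval $I$, querying only at values in a set $\mathcal B$.

**Shrink$(I,t,\rho,\mathcal B,\delta')$.** Accept a context $x$ if $|b-\langle x,\hat w\rangle-t|\le\rho$ for some $b\in\mathcal B$, and query it at the least such $b$. Skip all other contexts. After $N=\lceil\rho^{-2}\ln(4/\delta')\rceil$ queries with mean feedback $\bar y$, put $\hat Y=(\|\hat w\|/c_\xi)(\bar y-1/2)$. Replace $I$ by the interval

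$$I^+=\{z'\in I:\ |\hat Y-\varsigma(t-z')|\le A\rho\text{ for some }\varsigma\in[1,\kappa]\}.$$

**Lemma 2.** *Suppose $z,t\in I$, $|I|\le1$, $\|\hat w\|\le B$ and $\|\hat w-w^*\|\le\rho\le1$. Suppose each context is accepted with probability at least $p>0$. Let $\ell$ be the distance from $t$ to the endpoint of $I$ on the side of $z$ (either endpoint if $t=z$). With probability at least $1-\delta'$, Shrink ends within $\lceil8N/p\rceil$ contexts, $z\in I^+$, and*

$$|I^+|\le2q\min\{|Y(t)|,\ell\}+4A\rho.\tag{2}$$

*In particular, $|I^+|\le q|I|+4A\rho$ when $t$ is the midpoint of $I$.*

Set $c_0=\min\{1,c_\xi/(20A)\}$ and

$$\rho_0=\max\{\varepsilon_w,d^{-1/2}\},\qquad h=\max\Big\{\rho_0,\ c_0\sqrt{\min\{\ln m,d\}/d}\Big\}.$$

Let $J=\lceil\log_{1/q}(1/h)\rceil$ and $J'=\lceil\log_{1/q}(1/\rho_0)\rceil$. Let $\rho_i=(3/4)^i\rho_0$, and let $i_1\ge0$ be the first index with $\rho_i\le\varepsilon_w$. Finally let $k=\lceil C_3T\rceil$ for a large constant $C_3$.

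**Algorithm 3 (intercept search).** Start with $I=[b_0-\frac12,b_0+\frac12]$. Below, $t$ always denotes the midpoint of the current interval.

1. *Move the value.* Call Shrink$(I,t,\rho_0,\{t\},\delta/(10J'))$ a total of $J$ times.
2. *Wait for rare contexts.* If $h>\rho_0$, fix $\mathcal B=\{t\}$ once, and call Shrink$(I,t,\rho_0,\mathcal B,\delta/(10J'))$ a total of $J'$ times.
3. *Refine.* Fix $\mathcal B=\{t+l/(k\sqrt d):1\le l\le k\}$ once. For $0\le i<i_1$, call Shrink$(I,t,\rho_i,\mathcal B,2^{i-i_1}\delta/10)$.
4. Return $\hat z=t$.

**Lemma 3.** *Suppose the conclusion of Lemma 1 holds and $m\ge d^2/\varepsilon^2$. Algorithm 3 uses at most $S+CT+C$ values and $O(d^2/\varepsilon^2)$ queries. With probability at least $1-\delta/3$, it ends within $2m/3$ contexts and $|\hat z-z|\le8A\varepsilon_w$.*

### 3.3 Menu size and sample complexity analysis

**Theorem 1.** *There is a constant $C_0$ such that the following hold whenever $m\ge n\ge C_0d^2/\varepsilon^2$.*

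*(i) $K^*(n,m)\le S+CT+C$. Algorithm 1 attains this bound with $O(dm)$ arithmetic operations.*

*(ii) If $\delta\le1/d$, then $K^*(n,m)\ge S+cT-C$. For every $\delta\le1/20$, we have $K^*(n,m)\ge S/2+cT-C$. Both bounds hold even if $w^*$ and $P_X$ are known.*

The next theorem shows that the condition on $n$ is necessary. It also shows that the favorable dependence of $T$ on $d$ requires the noise to be independent of the context.

**Theorem 2.** *(i) Every accurate algorithm has $n\ge cd^2/\varepsilon^2$, whatever $m$ and $K$ are.*

*(ii) Suppose an algorithm remains accurate when the noise law may depend on $x$, with each conditional law satisfying (A3). Then $K\ge cd^2/(m\varepsilon^3)$.*

The coefficient $1$ of $S$ in Theorem 1(ii) does need a small $\delta$. When $\delta$ is fixed, randomizing the search does strictly better.

**Proposition 1.** *If $m\ge n\ge C_0d^2/\varepsilon^2$, then $K^*(n,m)\le(1-c)S+CT+C\ln(1/\delta)$.*

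**Remark 1 (small menus).** Let $\delta\le1/d$ and $\varepsilon\le d^{-1/2}$. By Theorem 1(ii), $K$ values require $m\ge\exp(c\,dq^{2K})$. By Theorem 1(i), for $K\ge C$ it suffices to have

$$m\ge\exp(Cdq^{2K})+\frac{Cd^2}{\varepsilon^2}+\frac{\ln(1/\delta)}{\sqrt d\,\varepsilon^3}.$$

Hence, if $1/\varepsilon$ is polynomial in $d$, a stream of polynomial length suffices exactly when $K\ge\frac12\log_{1/q}(d/\ln d)-O(1)$. In this sense the logarithmic menu of the trisection search of Chen, Liu and Wang is necessary.

**Remark 2 (large menus).** Since $S\le\frac12\log_{1/q}d$, Theorems 1 and 2(i) give (1). Until $m$ reaches order $d^2/\varepsilon^2$, only the product $mK$ matters.

**Remark 3 (no skipping).** Chen, Liu and Wang (2021, Remark 3) suggest that choosing query values without skipping should cost about $\varepsilon^{-3}$ samples. This setting is the case $n=m$, because a skip can be replaced by an ignored query at an old value. For fixed $d$, $\delta$ and $K\ge C\log d$, Eq. (1) confirms their exponent. For growing menus it fails: $O(d^2/\varepsilon^2)$ samples suffice with $O(\log d+\ln(1/\delta)/(d^{5/2}\varepsilon))$ values.

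## 4. Technical Proofs

### 4.1 Proof of results in Sec. 3.1

**Proof of Lemma 1.**

*Rough location.* The expected feedback at a grid point $b$ differs from $H(b)$ by at most $\Lambda\,\mathbb E|\langle x,w^*\rangle|\le\Lambda B\sqrt{C_x/d}\le\lambda/16$. By Hoeffding's inequality, with probability at least $1-\delta/10$ every empirical mean is within $\lambda/8$ of the corresponding $H(b)$. Some grid point has $|H(b)-1/2|\le\lambda/8$. Hence $|H(b_0)-1/2|\le3\lambda/8$, which gives $|b_0-z|\le1/2$.

We now prove $\|\theta_j-w^*\|\le r_j$ by induction. This is clear for $j=0$. Assume it up to index $j$, and condition on the past.

*Filling the slabs.* If $j>j_0$, both $\|\theta_j\|$ and $\|\theta_{j_0}\|$ lie in $[\alpha/2,3\alpha/2]$. So in every case

$$\tau\|\theta_j\|=\Delta\le\tfrac12,\qquad \tfrac13\le\tau\sqrt d\le3.$$

All slabs lie in $\{|\langle x,e\rangle|\le4/\sqrt d\}$, so each has probability at least $c/M$ by Lemma 5(i). For large $C_2$, Lemma 6(i) shows that all slabs are filled except with probability $2Me^{-n_j}\le\delta_j$. Given the slab memberships of the stream, the queried contexts are independent, each distributed as $P_X$ conditioned on its slab.

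*Moments of a pair.* Take $C_1\ge6B$, so that $M\ge6$. For a pair, put $D=x'-x$. Then $|\langle D,e\rangle-\tau|\le\eta$, so $\langle D,e\rangle\ge1/(6\sqrt d)$.

Suppose first that $P_X=P_U$. Given the $e$-coordinates, the components of $x$ and $x'$ orthogonal to $e$ are independent and uniform on $(d-1)$-dimensional balls with squared radii in $[1/2,1]$. Write a unit vector as $u=u_1e+u_\perp$. Lemma 5(ii) gives

$$\mathbb E\langle D,u\rangle^2\ge\frac{u_1^2}{36d}+\frac{\|u_\perp\|^2}{d+1}\ge\frac1{36d},$$

and shows that $\langle x,u\rangle$ and $\langle x',u\rangle$ have sub-Gaussian norm at most $C/\sqrt d$. For general $P_X$, each conditional density changes by a factor in $[c_x/C_x,C_x/c_x]$. Therefore

$$\mathbb E\langle D,u\rangle^2\ge \frac cd,\qquad \|\langle x,u\rangle\|_{\psi_2}+\|\langle x',u\rangle\|_{\psi_2}\le \frac{C}{\sqrt d}.\tag{3}$$

*The expected update.* Let $a(x,x')\in[0,\Lambda]$ be the difference quotient of $H$ between $b_0-\langle x,w^*\rangle$ and $b_0+\Delta-\langle x',w^*\rangle$. Set it to $\lambda$ if these points coincide. Then

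$$\mathbb E[y'-y\mid x,x']=a(x,x')\big(\langle D,\theta_j-w^*\rangle+\zeta\big),$$

where $\zeta=\Delta-\langle D,\theta_j\rangle$ satisfies $|\zeta|\le B\eta$. Let $\Sigma$ be the average over pairs of the symmetric matrices $\mathbb E[a(x,x')DD^\top]$.

If $|\langle x,w^*\rangle|\le1$ and $|\langle x',w^*\rangle|\le1$, both points lie in $[z-2,z+2]$, so $a(x,x')\ge\lambda$. By (3), the complementary event has probability at most $4e^{-cd}$. By Cauchy–Schwarz, it contributes at most $(C/d)e^{-cd/2}$ to $\mathbb E\langle D,u\rangle^2$. Thus, for $d\ge d_0$, all eigenvalues of $\Sigma$ lie in $[\gamma_1/d,\gamma_2/d]$, for constants $\gamma_1,\gamma_2$ that do not depend on $C_1$ or $C_2$.

*Contraction.* By (3),

$$\|\mathbb E\hat g-\Sigma(\theta_j-w^*)\|\le\Lambda B\eta\cdot \frac{C}{\sqrt d}\le \frac{C}{Md}.$$

By (3) and Lemma 6(ii), with probability at least $1-\delta_j$,

$$\|\hat g-\mathbb E\hat g\|\le C\sqrt{\frac{d+\ln(1/\delta_j)}{dMn_j}}\le\frac C{Md}.$$

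Projection does not increase the distance to $w^*$. So, for large $C_1$,

$$\|\theta_{j+1}-w^*\|\le(1-\gamma)r_j+C/M\le r_{j+1}.$$

This completes the induction. The total failure probability is at most $\delta/10+2\sum_j\delta_j<\delta/3$.

*Costs.* The values used are the grid and at most $j_0+1=O(1)$ others. Since $\ln(1/\delta)\le d$, epoch $j$ uses $O(d^2(j_1-j)/r_j^2)$ contexts. The $r_j$ decrease geometrically and $r_{j_1-1}>\varepsilon_w$, so the total is $O(d^2/\varepsilon^2)$. ∎

### 4.2 Proof of results in Sec. 3.2

**Proof of Lemma 2.** Every accepted query has $|b-\langle x,w^*\rangle-t|\le2\rho$. The feedbacks are therefore i.i.d. with mean within $2\Lambda\rho$ of $H(t)$. By Hoeffding's inequality, $|\bar y-H(t)|\le(2\Lambda+1)\rho$ except with probability $\delta'/2$. By Lemma 6(i), the bound on contexts fails with probability at most $e^{-N}\le\delta'/4$.

Outside these events, $|\hat Y-Y(t)|\le A\rho$, so $z\in I^+$. By symmetry assume $z\le t$, so that $Y=Y(t)\ge0$. Every $z'\in I^+$ has $|Y-\varsigma(t-z')|\le2A\rho$ for some $\varsigma\in[1,\kappa]$, and also $t-z'\le\ell$. Hence

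$$Y/\kappa-2A\rho\le t-z'\le\min\{Y,\ell\}+2A\rho.$$

Since $1-1/\kappa=2q$, this gives (2). ∎

**Proof of Lemma 3.** We have $h\ge c\min\{1,\varepsilon+\sqrt{(\ln m)/d}\}$. The number of values is therefore at most $J+1+k\le S+CT+C$.

Since $J\le J'$, the failure probabilities of all calls sum to at most $3\delta/10$. Assume that no call fails. The intervals are then nested and contain $z$.

*Accuracy.* Since $q<1/2$, after Step 1 we have $|I|\le q^J+8A\rho_0$. From now on we use only the weaker bound

$$|I|\le13Ah.\tag{4}$$

If Step 2 is run, it ends with $|I|\le q^{J'}+8A\rho_0$. Otherwise $h=\rho_0$. In both cases Step 3 starts with $|I|\le16A\rho_0$. If $|I|\le16A\rho_i$ before call $i$, then $|I^+|\le12A\rho_i=16A\rho_{i+1}$. The final interval thus has length at most $16A\varepsilon_w$.

*Cost of Steps 1 and 2.* Since $2c_\xi\le\|\hat w\|\le B$, Lemma 5(i) shows that the density of $\langle x,\hat w\rangle$ at $s$ is at least

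$$c\sqrt d\,\exp\!\big(-ds^2/(4c_\xi^2)\big)\qquad\text{for }|s|\le c_\xi.\tag{5}$$

Step 1 accepts whenever $|\langle x,\hat w\rangle|\le d^{-1/2}$, so $p\ge c$. In Step 2, by (4), the accepted values of $\langle x,\hat w\rangle$ include an interval of length $2d^{-1/2}$ inside $[-14Ah,14Ah]$. This step is run only when $h>\rho_0$, and then

$$14Ah\le0.7\,c_\xi\sqrt{\min\{\ln m,d\}/d}.$$

So (5) gives $p\ge cm^{-1/8}$.

These two steps make $O(\log d)$ calls. Because $\rho_0^2\ge\varepsilon_w/\sqrt d$, each call makes $O(d/\rho_0^2)=O(d^{3/2}/\varepsilon)=O(m^{3/4})$ queries. In total they use $O(d^2/\varepsilon^2)$ queries and $O(m^{7/8}\log m)$ contexts. The latter is at most $m/3$, since $m\ge d_0^2$.

*Cost of Step 3.* This step makes calls only if $\rho_0=d^{-1/2}$. In call $i$, the accepted values of $\langle x,\hat w\rangle$ form a subset of $[-C/\sqrt d,C/\sqrt d]$ of measure at least $\min\{k\rho_i,d^{-1/2}\}$. By (5), $p\ge c\min\{1,k\rho_i\sqrt d\}$.

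The call makes $O((i_1-i)\rho_i^{-2}\ln(1/\delta))$ queries. Summing over $i$ gives $O(d/\varepsilon^2)$ queries and at most

$$C\ln(1/\delta)\left(\frac1{\varepsilon^2}+\frac1{k\sqrt d\,\varepsilon^3}\right)\le\frac{Cm}d+\frac{CmT}k\le\frac m3$$

contexts, when $C_3$ is large. ∎

### 4.3 Proof of Theorem 1

Part (i) follows from Lemmas 1 and 3. The error is at most $(1+8A)\varepsilon_w\le\varepsilon$. For large $C_0$, Algorithm 2 uses at most $m/3$ contexts and there are at most $n$ queries in all. Each context needs $O(d)$ arithmetic operations.

For part (ii), fix an accurate algorithm with budgets $(n,m,K)$. We hide the median in a Cantor-like set, so that the first values can all miss it. We then show that each remaining value rarely produces a query near it.

*Truncating the contexts.* Take $\alpha=(4c_\xi+B)/2$, $w^*=\alpha e_1$ and $P_X=P_U$. Put

$$a=c_\xi/\alpha<\tfrac14,\qquad s_i=\langle x_i,w^*\rangle,\qquad \bar h=\alpha\sqrt{2\ln(4m)/d}.$$

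By Lemma 5(ii), $\max_{i\le m}|s_i|\le\bar h$ with probability at least $1/2$. We condition on this event throughout. The contexts remain i.i.d., the density of $s_i$ is at most $C\sqrt d$, and the algorithm fails with probability at most $2\delta$. A value $b$ now probes $H$ only in its *window* $[b-\bar h,b+\bar h]$.

*A tree of intervals.* Define

$$\nu=\frac1{\kappa-1},\qquad\beta=\frac{2\kappa}{\kappa+1},\qquad W=\frac{3\varepsilon(2\beta-1)}{\beta-1},$$

$$L_0=\min\Big\{B,\frac1{2a}-2\Big\},\qquad L_{j+1}=q(L_j-2\bar h).$$

For small $\varepsilon_0$ we have $L_0\ge2W$. Let $\bar J$ be the largest nonnegative integer with $q^{\bar J}L_0\ge2\bar h+2W$, or $0$ if there is none. By induction, $L_j\ge q^jL_0-2\bar h$. Using also $L_0\le2\alpha$, we obtain

$$L_{\bar J}\ge2W,\qquad\bar J\ge S-C,\qquad2^{\bar J}\le q^{-\bar J}\le\sqrt d.\tag{6}$$

Index intervals by binary strings, starting from $I_\emptyset=[-L_0/2,L_0/2]$. If $\pi$ has length $j\le\bar J$ and $I_\pi=[l,r]$, put

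$$O_\pi=(l-\nu L_j,\ r+\nu L_j).$$

If $j<\bar J$, also put $I_{\pi0}=[l,l+L_{j+1}]$ and $I_{\pi1}=[r-L_{j+1},r]$. We have $(1+\nu)L_{j+1}=L_j/2-\bar h$. So $O_{\pi0}$ and $O_{\pi1}$ are open subintervals of $O_\pi$ separated by a gap of length $2\bar h$, and no window meets both.

*The hard instances.* Fix a leaf $\sigma\in\{0,1\}^{\bar J}$, and let $z_\sigma$ be the midpoint of $I_\sigma$. For each prefix $\pi$ of $\sigma$, of length $0\le j\le\bar J$ and with $I_\pi=[l,r]$, take the two points

$$(l-\nu L_j,\ r)\qquad\text{and}\qquad(r+\nu L_j,\ l).$$

Let $\phi_\sigma$ interpolate all these points linearly and be constant beyond the outermost two. The two segments that join a parent's points to its child's points have slopes $0$ and $1-\kappa$. On $O_\sigma$ the slope is $-1/(1+2\nu)=1-\beta$, and $\phi_\sigma(z_\sigma)=z_\sigma$. Define

$$g_{\sigma,0}(t)=t-\phi_\sigma(t),\qquad g_{\sigma,1}(t)=g_{\sigma,0}(t)-(\beta-1)(W-|t-z_\sigma|)_+.$$

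Both functions have all slopes in $[1,\kappa]$, because $2\beta-1\le\kappa$. Their roots are $z_\sigma$ and $z_\sigma+3\varepsilon$, which lie in $I_\sigma\subseteq[-B,B]$. For each, $t-g(t)$ is nonincreasing from $L_0/2$ to $-L_0/2$. Hence $|g|\le2+L_0\le1/(2a)$ within distance $2$ of the root.

Let $H_{\sigma,i}$ be $\frac12+ag_{\sigma,i}$ clipped to $[0,1]$. By the preceding paragraph, it defines an instance satisfying (A1)–(A3). For any prefix $\pi$ of $\sigma$, the restriction of $H_{\sigma,i}$ to the complement of $O_\pi$ depends only on $\pi$.

*The first values can all miss.* Fix $0\le j\le\bar J$. Let $E_\sigma$ be the event that the windows of the first $j$ distinct values all miss $O_\sigma$. If fewer than $j$ values are used, the event refers to all of them.

**Lemma 4.** *For some leaf $\sigma$, the event $E_\sigma$ has probability at least $p_j:=\Pr[\mathrm{Bin}(\bar J,1/2)\ge j]$ under $H_{\sigma,0}$.*

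*Proof.* Generate the feedback as $y_i=\mathbf 1\{U_i\le H_{\sigma,0}(b_i-s_i)\}$ with independent uniform variables $U_i$. Fix the contexts, the $U_i$ and the algorithm's coins. Draw $\sigma$ uniformly and reveal its digits gradually, writing $\pi$ for the prefix revealed so far.

Whenever one of the first $j$ values is introduced, repeat the following while its window meets $O_\pi$ and $|\pi|<\bar J$. Designate a child of $\pi$ whose open interval misses the window, and reveal the next digit. Call the trial a success if that digit selects the designated child. If all digits are revealed and the window still meets $O_\sigma$, abort.

Until an abort, all windows in use miss $O_\pi$, so the run depends on $\sigma$ only through $\pi$. The trials are therefore independent fair coins. Extend them to $\bar J$ trials with extra coins if necessary.

Each value consumes at most one success, and a value that causes an abort consumes none. So an abort implies fewer than $j$ successes in $\bar J$ trials. Without an abort, $E_\sigma$ holds. Averaging over the fixed randomness and choosing the best $\sigma$ proves the lemma. ∎

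*The remaining values are rarely informative.* Fix this $\sigma$. Let $P_0,P_1$ be the laws of the transcript under $H_{\sigma,0},H_{\sigma,1}$. Call a query *informative* if $|b_i-s_i-z_\sigma|<W$. The two feedback laws agree on all other queries. On an informative query both means are $\frac12+O(\varepsilon)$, so their divergence is $O(\varepsilon^2)$.

The event $E_\sigma$ is decided once the $j$th value is chosen or the run ends, and on it no query up to that time is informative. Hence $P_0(E_\sigma)=P_1(E_\sigma)\ge p_j$. Under $Q_i=P_i(\cdot\mid E_\sigma)$, the process after that time has its usual transition probabilities.

On $E_\sigma$, at most $(K-j)_+$ values can produce informative queries. Each may do so in the round in which it is introduced. In any later round the value is fixed before the context is drawn, so it is informative with conditional probability at most $C\sqrt d\,\varepsilon$. By the chain rule and $m\sqrt d\,\varepsilon\ge1$,

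$$\mathrm{KL}(Q_0\|Q_1)\le C\varepsilon^2(K-j)_+(1+m\sqrt d\,\varepsilon)\le C(K-j)_+\,m\sqrt d\,\varepsilon^3.$$

The two intercepts differ by $3\varepsilon$. Comparing $\hat v(0)$ with $z_\sigma+3\varepsilon/2$ therefore gives a test with error at most $2\delta/p_j$ under each $Q_i$. By Lemma 7,

$$C(K-j)_+\,m\sqrt d\,\varepsilon^3\ge\ln\frac{p_j}{8\delta}.\tag{7}$$

If $\delta\le1/d$, take $j=\bar J$, so that $p_j\ge d^{-1/2}\ge\sqrt\delta$ by (6). For general $\delta\le1/20$, take $j=\lceil\bar J/2\rceil$, so that $p_j\ge1/2$. In both cases the right side of (7) is at least $c\ln(1/\delta)$. Thus $K\ge j+cT$, and (6) completes the proof. ∎

### 4.4 Proof of Theorem 2

We apply Assouad's method to both parts at once. Keep $\alpha$, $a$ and $P_X=P_U$ from Sec. 4.3, without truncation.

*The instances.* Choose constants $a'>0$ and $\iota_0\in(0,1)$ with

$$a\le(1-\iota_0)a',\qquad(1+\iota_0)a'<\min\{\kappa a,1/4\}.$$

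Let $F$ be the distribution function with density $a'\exp(-c'(|t|-2-2\iota_0)_+)$, where $c'>0$ normalizes it. The logit of $F$ is Lipschitz. The divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. So the divergence between means $F(t)$ and $F(t')$ is at most $C(t-t')^2$.

For $\omega\in\{\pm1\}^{d-1}$, put

$$\chi_\omega=\frac{5\varepsilon}{\sqrt{d-1}}(0,\omega),\qquad w_0=\sqrt{\alpha^2-25\varepsilon^2}\,e_1,\qquad w_\omega=w_0+\chi_\omega.$$

Then $\|w_\omega\|=\alpha$. Write $t=b-\langle x,w_0\rangle$ and $s=\langle x,\chi_\omega\rangle$. For $\iota\in\{0,\iota_0\}$, define

$$\Pr[u<b\mid x]=F(t-\psi(t,s)),\qquad\psi(t,s)=\operatorname{sgn}(s)\big((1+\iota)|s|-\iota|t|\big)_+.$$

The map $t\mapsto t-\psi(t,s)$ vanishes at $t=s$ and has slopes in $[1-\iota,1+\iota]$. So the conditional median is $\langle x,w_\omega\rangle$, and each conditional noise law satisfies (A3). For (i) take $\iota=0$, which makes the noise independent of $x$. For (ii) take $\iota=\iota_0$.

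*The information in a run.* The function $\psi$ is $2$-Lipschitz in $s$, and $\|x\|\le1$. So for one query, the divergences between $\omega$ and its $d-1$ neighbors in the cube sum to at most $C\varepsilon^2/d$.

In case (ii), this sum vanishes unless $|t|\le C(|s|+\varepsilon/\sqrt d)$. For a fixed $b$, Lemma 5(iii) bounds the probability of that event by

$$C\int_{\mathbb R}\varepsilon\big(|r|+d^{-1/2}\big)\,d\,e^{-(d-2)r^2/2}\,\mathrm dr\le C\varepsilon.$$

The expected number of contributing queries is thus at most $N$, where $N=n$ in case (i) and $N=K(1+Cm\varepsilon)$ in case (ii). The $1$ accounts for the round in which a value is introduced. By the chain rule, the average divergence between neighboring transcript laws is at most $CN\varepsilon^2/d^2$.

*Conclusion.* Let $\hat\omega$ minimize the uniform distance between $\hat v$ and $\langle\cdot,w_{\hat\omega}\rangle$. On success, $\|w_{\hat\omega}-w_\omega\|\le2\varepsilon$, so at most a fraction $1/25$ of the signs are wrong. The expected fraction of wrong signs is therefore at most $1/25+\delta<1/8$.

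By Lemma 7 and Jensen's inequality, the average of this expectation over $\omega$ is at least $\frac14\exp(-CN\varepsilon^2/d^2)$. Hence $N\ge cd^2/\varepsilon^2$, which is (i). In case (ii), part (i) also applies and gives $m\varepsilon\ge1$. Then $N\le CKm\varepsilon$, and (ii) follows. ∎

### 4.5 Proof of Proposition 1

Put $\varrho=1/(2\kappa+1)$. In Step 1 of Algorithm 3, take $t$ to be the midpoint plus or minus $\varrho|I|/2$, with a fair random sign. Let $X=2\min\{|Y(t)|,\ell\}/|I|$, with $X=0$ if $|I|=0$ or an earlier call has failed. By (2), as long as no call fails,

$$|I^+|\le qX|I|+4A\rho_0.$$

If $z$ is farther than $\varrho|I|/2$ from the midpoint, then $2\ell/|I|$ equals $1+\varrho$ or $1-\varrho$ with equal probability. Otherwise $|Y(t)|\le\kappa\varrho|I|$, so $X\le2\kappa\varrho=1-\varrho$. In both cases $qX\le2/3$ and

$$\mathbb E[\sqrt X\mid\text{past}]\le\tfrac12\big(\sqrt{1+\varrho}+\sqrt{1-\varrho}\big)=:e^{-c_1}<1.$$

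By Markov's inequality, the product of the first $j$ factors $X$ is at most $100\delta^{-2}e^{-2c_1j}$, except with probability $\delta/10$. After $j$ steps we then have

$$|I|\le100\delta^{-2}(qe^{-2c_1})^j+12A\rho_0.$$

So (4) holds for

$$j=\left\lceil\frac{\ln(100/(h\delta^2))}{\ln(1/q)+2c_1}\right\rceil\le(1-c)S+C\ln(1/\delta).$$

Use these $j$ random steps if $j<J$, and the original Step 1 otherwise. The rest of the proof of Lemma 3 is unchanged, and the total failure probability remains below $\delta$. ∎

## 5. Conclusions

Query values play two roles in contextual search. Logarithmically many are needed to find the median, and further values substitute for skipped contexts. Theorem 1 determines the first cost up to an additive constant when $\delta\le1/d$, and the second up to a constant factor.

Two questions remain open here. For fixed $\delta$, we place the coefficient of $S$ between $1/2$ and $1-c$, but do not determine it. For context-dependent noise, we give a lower bound without a matching algorithm.

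## Appendix: Some technical lemmas

**Lemma 5.** *Let $x\sim P_U$ in dimension $d\ge3$, and let $e,e'$ be orthonormal.*

*(i) The density of $\langle x,e\rangle$ is at most $C\sqrt d$. At any $s$ with $|s|\le1/2$, it is at least $c\sqrt d\exp(-ds^2)$.*

*(ii) $\mathbb E\langle x,e\rangle^2=1/(d+2)$, and $\Pr[|\langle x,e\rangle|>s]\le2\exp(-ds^2/2)$.*

*(iii) The joint density of $(\langle x,e\rangle,\langle x,e'\rangle)$ at $(s,r)$ is at most $\frac d{2\pi}\exp(-(d-2)r^2/2)$.*

*Proof.* Let $V_d$ be the volume of the unit ball. The two densities are

$$\frac{V_{d-1}}{V_d}(1-s^2)_+^{(d-1)/2}\qquad\text{and}\qquad\frac d{2\pi}(1-s^2-r^2)_+^{(d-2)/2},$$

and $V_{d-1}/V_d=\Theta(\sqrt d)$. Parts (i) and (iii) follow from $1-u\le\exp(-u)$ and, for $0\le u\le1/4$, $1-u\ge\exp(-2u)$. The $2k$th moment of $\langle x,e\rangle$ is $(2k-1)!!/\prod_{i=1}^k(d+2i)$, which is at most that of $\mathcal N(0,1/d)$. Chernoff's bound then gives (ii). ∎

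**Lemma 6.** *(i) A binomial variable with mean at least $8N$ is less than $N$ with probability at most $e^{-N}$.*

*(ii) Let $Z_1,\dots,Z_N\in\mathbb R^d$ be independent, with $\|\langle Z_i,u\rangle\|_{\psi_2}\le L$ for all unit $u$. With probability at least $1-\delta$, their average is within $CL\sqrt{(d+\ln(1/\delta))/N}$ of its mean.*

*Proof.* Part (i) is the multiplicative Chernoff bound. For (ii), apply the sub-Gaussian Hoeffding inequality (Vershynin 2018, Sec. 2.6) to each vector in a $\frac12$-net of the sphere of size at most $5^d$. The norm of any vector is at most twice its largest inner product with the net. ∎

**Lemma 7** (Bretagnolle–Huber; see Tsybakov 2009, Lemma 2.6). *For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$.*
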